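\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\eps{\varepsilon}
\def\cR{{\mathcal R}}
\def\cU{{\mathcal U}}
\def\cQ{{\mathcal Q}}
\def\one{\mathbf 1}
\def\Tg{T_{\mathrm{gen}}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mean}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How Long Must Local Lockdowns Last\\ to Nearly Minimize Epidemic Final Size?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an epidemic reaches different communities at very different dates, how much social distancing is needed to bring its final size close to the minimum? We study this question for the deterministic multi-group Kermack--McKendrick model with reciprocal contacts, where distancing scales either the contacts made in each place or the exposure of each group. We show that the outcome of any temporary policy, however long and complicated, is approximated by locking down each place or group at most once, for a duration $D$, when a local threshold is crossed. The root mean square error on the attack ratios is at most $2(2\cR_0^2\Tg/D)^{1/4}$, where $\Tg$ is the mean generation time. This bound does not depend on the number of communities, on the way they are connected, or on the initial infection. The error is exponentially small in $D$ if contact numbers are bounded, generation times have uniform exponential tails, and the share of susceptibles infected in each group is bounded below. Examples show that no such uniform bound holds for nationwide lockdowns, or without reciprocity.
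\end{abstract}

\section{Introduction}

Social distancing that must eventually be lifted cannot stop a deterministic epidemic before herd immunity. It can prevent the infections that occur beyond this level, and its success then depends on timing.

For the homogeneous SIR model the problem is well understood. The final size was minimized over interventions on a prescribed time interval in \cite{BDPV,Ket}. Bliman and Duprez \cite{BD} left the onset free. They proved that the best intervention of duration $D$ is a lockdown of maximal intensity with a unique starting date, and they identified the limit of the optimal final size as $D\to\infty$. A single lockdown remains optimal when the duration may be split \cite{FIL}, or when the integral of the effort is bounded \cite{BL}. Britton and Leskel\"a \cite{BL} list latency, general infectious periods and several types of individuals among the extensions left to consider.

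Population structure changes the nature of the question. An epidemic may take arbitrarily long to cross a large network, so there is no single peak around which to act. There is also no single herd immunity threshold, but a whole set of immune states. Di Lauro, Kiss and Miller \cite{DKM}, in the work closest to ours, found by simulation that one-shot interventions timed separately in each subpopulation do better than synchronized ones. Constant local restrictions have been optimized in \cite{BCF,MLO}. To our knowledge, no result compares one-shot local interventions with the best temporary policy, or says whether their duration must grow with the network. There is reason to fear that it must: a community that reopens at herd immunity is critical, hence very sensitive to infections imported from neighbours whose outbreak comes later.

We prove that it need not, provided that contacts are reciprocal. We treat two kinds of local measures, which scale either all the contacts made in a place or the exposure of a group. In both cases, one lockdown per place or group reproduces the outcome of any temporary policy, up to an error that depends only on $\cR_0$ and on the ratio of $D$ to the mean generation time (Theorem~\ref{th1}). We do not identify the exact optimum for fixed $D$, as \cite{BD} does for one group.

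Section~\ref{se2} describes the model and states three results. Theorem~\ref{th1} characterizes the attainable outcomes and gives the uniform bound. Theorem~\ref{th2} gives conditions for an exponential rate. Theorem~\ref{th3} relates the optimal value to the classical herd immunity threshold. Section~\ref{se3} presents an explicit case and several counterexamples. Theorems~\ref{th1} and~\ref{th2} are proved in Section~\ref{se4}, and Section~\ref{se5} concludes. Appendix~\ref{app} summarizes the construction of the policy.

\section{Problem description and main results}\label{se2}

The population consists of $n$ \emph{groups}, of relative sizes $m_i>0$ with $\sum_im_i=1$. Distancing is decided separately in $p$ \emph{units}. Group $i$ starts with a proportion $S_i^0>0$ of susceptibles and a proportion $I_i^0=1-S_i^0\geq0$ of newly infected individuals, with $I^0\neq0$. Let $Z_i(t)=1-S_i(t)$ be the proportion of group $i$ infected by time $t$, extended by $0$ for $t<0$. Consider the system
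\begin{equation}\label{KM}
\begin{aligned}
x_\ell(t)&=\sum_{j}C_{\ell j}\int_0^t g_{\ell j}(s)Z_j(t-s)\,ds,\qquad
q_\ell(t)=\int_0^t u_\ell(s)\dot x_\ell(s)\,ds,\\
Z_i(t)&=h_i\big((Bq(t))_i\big),\qquad\text{where } h_i(\Lambda):=1-S_i^0e^{-\Lambda}.
\end{aligned}
\end{equation}
We call $x_\ell$ the cumulative \emph{exposure} in unit $\ell$. The \emph{dose} $q_\ell$ is the part of it that the input $u_\ell$ lets through. As in \cite{BD}, $u_\ell$ takes values in $[\alpha,1]$ for a given $\alpha\in[0,1)$. The matrices $B\in\RR^{n\times p}$ and $C\in\RR^{p\times n}$ are nonnegative. Each $g_{\ell j}$ is the density of a generation time $\tau_{\ell j}>0$, and is assumed bounded, with unbounded support and finite mean.

For every measurable input, this Volterra system has a unique solution, and $x,q,Z$ are nondecreasing and locally Lipschitz on $[0,\infty)$. We write $Z_\infty(u)$ for the limit of $Z$, so that $x(\infty)=CZ_\infty(u)$. When $g_{\ell j}(s)=\gamma e^{-\gamma s}$, system \eqref{KM} is the SIR model
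\[
\dot S_i=-\gamma S_i\sum_\ell B_{i\ell}u_\ell\,(CI)_\ell,\qquad \dot I_i=-\dot S_i-\gamma I_i,
\]
and $n=p=1$ gives the model of \cite{BD}. Other densities account for latency and variable infectivity.

We assume that contacts are reciprocal, in one of the two following senses.
\begin{itemize}
\item[(H1)] \emph{The units are places.} One has $\sum_jC_{\ell j}=1$ and $m_iB_{i\ell}=\nu_\ell C_{\ell i}$ for some weights $\nu_\ell>0$.
\item[(H2)] \emph{The units are the groups.} One has $p=n$, $B=\mathrm{Id}$ and $m_iC_{ij}=m_jC_{ji}$. We then put $\nu:=m$.
\end{itemize}
Case (H1) is the commuting model used in \cite{BCF,MLO}. There $B_{i\ell}$ counts the contacts made in place $\ell$ by a member of group $i$, and $C_{\ell j}$ is the share of group $j$ in the contacts made in that place. A lockdown reduces all these contacts, in both directions. Case (H2) allows any reciprocal contact matrix, and $u_i$ scales the force of infection on group $i$.

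For $v,w\in\RR^n$, put $(v,w):=\sum_im_iv_iw_i$, $\|w\|:=(w,w)^{1/2}$ and $\mean w:=(\one,w)$. The \emph{final size} is $\mean{Z_\infty(u)}$. Inequalities and scalar functions apply to vectors componentwise, and $\rho$ is the spectral radius. In both cases $K:=BC$ is self-adjoint for $(\cdot,\cdot)$. We assume throughout that $K$ is irreducible and that
\[
\cR_0:=\rho(K)>1.
\]
The mean generation time is the average over all contacts,
\[
\Tg:=\frac{\sum_{\ell,j}\nu_\ell C_{\ell j}\,\EE\tau_{\ell j}}{\sum_{\ell,j}\nu_\ell C_{\ell j}}.
\]
Its denominator equals $(\one,K\one)$, which is at most $\cR_0$.

Let $\cU_\alpha$ be the set of \emph{temporary} policies: measurable inputs with values in $[\alpha,1]^p$ that equal $\one$ after some finite time. Let $\cU_{\alpha,D}\subset\cU_\alpha$ be the set of \emph{one-shot} policies: each $u_\ell$ equals $\alpha$ on an interval $[T_\ell,T_\ell+D]$ and $1$ elsewhere, where $T_\ell=\infty$ means no lockdown. A one-shot policy suppresses no more contacts than one nationwide lockdown of duration $D$. We compare
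\[
Z^*_{\alpha}:=\inf_{u\in\cU_\alpha}\mean{Z_\infty(u)}
\qquad\text{and}\qquad
Z^*_{\alpha,D}:=\inf_{u\in\cU_{\alpha,D}}\mean{Z_\infty(u)}.
\]

To state the main result, define the set $\cQ_\alpha$ of \emph{targets} as the compact set of those $\hat q\in\RR^p_+$ such that
\begin{equation}\label{target}
\alpha C\hat Z\leq \hat q\leq C\hat Z,\qquad \rho\big(\diag(\hat S)K\big)\leq1,\qquad
\text{where } \hat Z:=h(B\hat q),\quad \hat S:=\one-\hat Z.
\end{equation}
The second condition expresses herd immunity. Since $\diag(\hat S)^{1/2}K\diag(\hat S)^{1/2}$ is self-adjoint with the same spectral radius, it implies
\begin{equation}\label{stab}
(w,Kw)\leq\mean{w^2/\hat S}\qquad\text{for all } w\in\RR^n.
\end{equation}
Given a target and a margin $\delta>0$, the \emph{threshold policy} is the element of $\cU_{\alpha,D}$ defined by
\begin{equation}\label{rule}
T_\ell:=\inf\{t\geq0:\ x_\ell(t)\geq\theta_\ell\},\qquad
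\theta_\ell:=\frac{\hat q_\ell-\alpha(C\hat Z)_\ell}{1-\alpha}+\delta .
\end{equation}
It is well defined, by induction on its at most $2p$ switching times.

\begin{theorem}\label{th1}
Assume {\rm(H1)} or {\rm(H2)}. Let $\alpha\in[0,1)$, $D>0$ and
\[
\eps_D:=\left(\frac{2\cR_0^2\,\Tg}{D}\right)^{1/4}.
\]
\begin{enumerate}
\item[(i)] For every $u\in\cU_\alpha$, the final dose $q(\infty)$ belongs to $\cQ_\alpha$.
\item[(ii)] For every $\hat q\in\cQ_\alpha$, the threshold policy $u$ with $\delta=\eps_D/\cR_0$ satisfies
\[
Z_\infty(u)\geq\hat Z,\qquad \|Z_\infty(u)-\hat Z\|\leq2\eps_D.
\]
\item[(iii)] Consequently $Z_\alpha^*=\min_{\hat q\in\cQ_\alpha}\mean{h(B\hat q)}$, and
\[
Z^*_\alpha\leq Z^*_{\alpha,D}\leq Z^*_\alpha+2\eps_D .
\]
\end{enumerate}
\end{theorem}

Thus $\{h(B\hat q):\hat q\in\cQ_\alpha\}$ is exactly the closure of the set of outcomes of temporary distancing. It does not depend on the generation times. The whole vector of attack ratios is approximated, so the result also applies to weighted criteria such as the number of deaths.

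Once the thresholds are fixed, each unit needs only local information. Under (H2), $x_i=\ln(S_i^0/S_i)$ until $T_i$, so group $i$ locks down when its own attack ratio reaches a prescribed level. Under (H1) and for the SIR model, $x_\ell$ is the proportion of removed individuals among the people met in place $\ell$.

Theorem~\ref{th1} uses only the mean of the generation times. More information gives a faster rate.

\begin{theorem}\label{th2}
Assume {\rm(H1)} or {\rm(H2)}, and $K\one\leq R\one$. Let $\tau$ be a positive random variable with $\PP(\tau_{\ell j}>t)\leq\PP(\tau>t)$ for all $\ell,j,t$. Let $\hat q\in\cQ_\alpha$ satisfy $B\hat q\geq\Lambda_*\one$ with $\Lambda_*>0$, put $\kappa:=1+\Lambda_*/2$, and let $\lambda>0$ satisfy
\begin{equation}\label{lambda}
\EE e^{\lambda\tau}<\kappa\,\EE e^{-\lambda\tau}.
\end{equation}
Then the threshold policy $u$ with $\delta=e^{-\lambda D/5}$ satisfies
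\[
\|Z_\infty(u)-\hat Z\|\leq Ae^{-\lambda D/5},
\]
where $A$ depends only on $R$, $\kappa$, $\lambda$ and the law of $\tau$.
\end{theorem}

Condition \eqref{lambda} holds for small $\lambda$ whenever $\tau$ has a finite exponential moment.

We now turn to the value $Z_\alpha^*$ itself. Let $z(R)$ be the largest root of $z=1-e^{-Rz}$, and put
\[
z_\alpha:=\max\{1-1/\cR_0,\ z(\alpha\cR_0)\}.
\]
For one group and a vanishing initial infection, $z_\alpha$ is the long-duration limit found in \cite[Theorem~3]{BD}. It equals $1-1/\cR_0$ if and only if $\alpha\leq\ln\cR_0/(\cR_0-1)$.

\begin{theorem}\label{th3}
\begin{enumerate}
\item[(i)] Assume {\rm(H1)} or {\rm(H2)}, and that all groups make the same number of contacts: $K\one=\cR_0\one$. Then there is a target with
\[
B\hat q\geq(\ln\cR_0)\one,\qquad \mean{\hat Z}\leq z_\alpha+\frac{\mean{I^0}}{1-\alpha}.
\]
If moreover $K$ is positive semidefinite, which always holds under {\rm(H1)}, then $Z_\alpha^*\geq z_\alpha$.
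\item[(ii)] Assume {\rm(H2)} and $\alpha=0$, with arbitrary contact numbers. Then $Z_0^*\leq1-1/\cR_0+\mean{I^0}$.
\end{enumerate}
\end{theorem}

Hence, in a commuting model with equal contact numbers and a vanishing initial infection, geography changes neither the best final size nor the critical lockdown intensity. For the SIR model, Theorem~\ref{th2} shows that this best value is approached within $\eps$ by local lockdowns of duration $O(\ln(1/\eps))$, uniformly in the network.

The proof borrows two ideas from the work of Delmas, Dronnier and Zitt on vaccination: the optimality of uniform immunity for positive semidefinite kernels of constant degree \cite{DDZ1}, and the use of the SIS endemic equilibrium as an immunity profile \cite{DDZ2}.

\begin{proof}[Proof of Theorem~\ref{th3}]
(i) One has $C\one=c\one$ and $B\one=(\cR_0/c)\one$, with $c=1$ under (H1) and $c=\cR_0$ under (H2). The number $\Lambda_\alpha:=-\ln(1-z_\alpha)\geq\ln\cR_0$ lies between $\alpha\cR_0z_\alpha$ and $\cR_0z_\alpha$. So $q^0:=(c\Lambda_\alpha/\cR_0)\one$ satisfies
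\[
Bq^0=\Lambda_\alpha\one,\qquad \alpha cz_\alpha\one\leq q^0\leq cz_\alpha\one .
\]
Monotone iteration from $q^0$ gives a solution of $\hat q=\max\{q^0,\alpha Ch(B\hat q)\}$. Then $w:=\hat Z-z_\alpha\one\geq0$, and \eqref{target} follows. Moreover $\hat q-q^0\leq\alpha Cw$, so that
\[
w\leq I^0+e^{-\Lambda_\alpha}B(\hat q-q^0)\leq I^0+\frac{\alpha}{\cR_0}Kw .
\]
Since $\mean{Kw}=\cR_0\mean w$, this gives the upper bound.

Under (H1), $(w,Kw)=\sum_\ell\nu_\ell(Cw)_\ell^2\geq0$ for all $w$. If $K$ is positive semidefinite, the Cauchy--Schwarz inequality and \eqref{stab} give, for any target,
\[
\cR_0^2\mean{\hat S}^2=(\hat S,K\one)^2\leq(\one,K\one)(\hat S,K\hat S)\leq\cR_0\mean{\hat S},
\]
so $\mean{\hat Z}\geq1-1/\cR_0$. Also $\hat Z\geq h(\alpha K\hat Z)$. If $\alpha>0$, then $\mu:=\min_i\hat Z_i$ is positive by irreducibility, and $\mu\geq1-e^{-\alpha\cR_0\mu}$. Hence $\mu\geq z(\alpha\cR_0)$. Theorem~\ref{th1}(iii) now gives $Z_\alpha^*\geq z_\alpha$.

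(ii) As $K$ is irreducible and $\cR_0>1$, the equation $y=(\one-y)Ky$ has a solution $y\in(0,1)^n$ \cite{LY}. It shows that $\rho(\diag(\one-y)K)=1$. Take $\hat q:=-\ln(\one-y)=\ln(\one+Ky)$. Then $y\leq\hat Z\leq y+I^0$ and $\hat q\leq Ky\leq K\hat Z$, so $\hat q\in\cQ_0$. By the inequalities of Jensen and Chebyshev,
\[
\frac{\mean{y^2}}{1-\mean y}\leq\Big\langle\frac{y^2}{\one-y}\Big\rangle=(y,Ky)\leq\cR_0\mean{y^2}.
\]
Hence $\mean y\leq1-1/\cR_0$.
\end{proof}

\section{Illustrations and counterexamples}\label{se3}

Section~\ref{se31} compares the rates obtained on networks with those of a homogeneous population. Sections~\ref{se32} and~\ref{se33} show that local timing and reciprocity cannot be dropped from Theorem~\ref{th1}.

\subsection{Locking down at the herd immunity threshold}\label{se31}

For one SIR group and $\alpha=0$, the optimal lockdown starts when $S=1/\cR_0$ \cite{BD}. The same rule may be applied in each group of a network. The next result is proved in Section~\ref{se45}.

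\begin{proposition}\label{pr1}
Consider the SIR model under {\rm(H2)}, with $K\one=\cR_0\one$, $\alpha=0$ and $S_i^0\geq s_0>1/\cR_0$. Let each group $i$ lock down for a duration $D$ when $S_i$ reaches $1/\cR_0$. Then, for $0<\lambda<\gamma(\cR_0-1)/(\cR_0+1)$,
\[
\mean{Z_\infty}\leq1-1/\cR_0+Ae^{-\lambda D/2},
\]
where $A$ depends only on $\cR_0,\gamma,\lambda,s_0$.
\end{proposition}

In the other direction, even a homogeneous population needs a lockdown that outlasts most generation times.

\begin{proposition}\label{pr2}
Let $n=p=1$, $\alpha=0$ and $S^0>1/\cR_0$, so that $Z_0^*=1-1/\cR_0$. Let $\tau$ be the generation time. There are $c,\eta>0$, depending only on $\cR_0$, such that
\[
Z^*_{0,D}\geq Z_0^*+c\,\PP(\tau>D+\Tg/\eta)^{1/2}.
\]
\end{proposition}

\begin{proof}
We may take $B=\cR_0$ and $C=1$. Let $\Phi(S):=S-(1+\ln(\cR_0S))/\cR_0$, which is nonnegative and vanishes only at $1/\cR_0$, to second order. Since $\ln\cR_0<\cR_0-1$, we may fix a small $\eta>0$ such that
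\[
\frac{-\ln(1-z)}{\cR_0(1-\eta)}\leq z-\eta\qquad\text{whenever } |z-Z_0^*|\leq\eta.
\]
Put $L:=\Tg/\eta$, so that $\PP(\tau\leq L)\geq1-\eta$.

Without lockdown, $\Phi(S_\infty)\geq\Phi(1)$. With a lockdown on $[T,T+D]$, the relation $\ln(S(T)/S_\infty)=\cR_0(x(\infty)-x(T+D))$ reads
\[
\Phi(S_\infty)=\Phi(S(T))+\EE\big[Z(T)-Z(T+D-\tau)\big].
\]
Both terms are nonnegative. If $|Z(T)-Z_0^*|>\eta$, the first is bounded below by a positive constant. Otherwise, $-\ln(1-Z(T))\geq\cR_0(1-\eta)Z(T-L)$ gives $Z(T-L)\leq Z(T)-\eta$, and the second term is at least $\eta\,\PP(\tau>D+L)$. In all cases $\Phi(S_\infty)\geq c'\,\PP(\tau>D+L)$, with $c'>0$ depending only on $\cR_0$. We conclude because $S_\infty\leq1/\cR_0$, and $\Phi(S)\leq2\cR_0(1/\cR_0-S)^2$ on $[1/(2\cR_0),1/\cR_0]$.
\end{proof}

For the SIR model this lower bound has order $e^{-\gamma D/2}$. In the setting of Proposition~\ref{pr1}, geography therefore lengthens the required lockdown by a factor that is asymptotically at most $(\cR_0+1)/(\cR_0-1)$. This is about $2.05$ for the value $\cR_0=2.9$ used in \cite{BD}.

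Now let $D\geq1$, and let $\tau$ be exponential of mean $D$ with probability $1/(2D)$, and exponential of mean $1/2$ otherwise. Then $3/4\leq\Tg\leq1$, and the lower bound has order $D^{-1/2}$. So the rate in Theorem~\ref{th1} is necessarily polynomial, and its exponent cannot exceed $1/2$.

\subsection{Nationwide lockdowns}\label{se32}

A policy common to all units may be almost useless, even when it can be split into any number of total lockdowns.

\begin{proposition}\label{pr3}
Let $R>1$ and $\gamma,D,\eps>0$. There is an SIR population satisfying {\rm(H2)}, $K\one=R\one$ and $\mean{I^0}\leq\eps$, in which every common input $u_\ell=u\in[0,1]$ with $\int_0^\infty(1-u)\,dt\leq D$ gives $\mean{Z_\infty}\geq z(R)-\eps$.
\end{proposition}

\begin{proof}
Take $m_j=1/n$, $I_j^0=\eta^j$, $\eta':=\eta^{n+1}$ and $Kw:=R((1-\eta')w+\eta'\mean w\one)$. We choose a small $\zeta>0$ first, then $n$, and finally a small $\eta$. Put $\beta:=\gamma R$ and $r:=\beta-\gamma$, and define $t_j$ by $\eta^je^{rt_j}=\zeta$.

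From $\dot I_j\leq rI_j+\beta\eta'$ we get $I_j(t)\leq2\eta^je^{rt}$. Hence $1-S_j(t)\leq A\eta^je^{rt}$, with $A:=1+3\beta/r$. Integrating $\dot I_j/I_j\geq r-\beta(1-u)-\beta(1-S_j)-\beta\eta'$ shows, for small $\zeta$ and $\eta$, that $(S_j,I_j)(t_j)$ lies in the compact set
\[
\{S\geq1-A\zeta,\ I\geq\zeta e^{-\beta D-1},\ S+I\leq1\}.
\]
For small $\zeta$, every uncontrolled one-group SIR trajectory from this set ends with $S<1-z(R)+\eps/2$. By compactness and Gronwall's lemma, there are $L,\eps'>0$, independent of $j,n,\eta$, such that $Z_j(t_j+L)>z(R)-\eps/2$ whenever $\eta'\leq\eps'$ and $\int_{t_j}^{t_j+L}(1-u)\,dt\leq\eps'$.

Take $n>2D/(\eps\eps')$, and $\eta$ so small that the intervals $[t_j,t_j+L]$ are disjoint. The integral condition then fails for at most $D/\eps'<n\eps/2$ groups.
\end{proof}

\subsection{Non-reciprocal contacts}\label{se33}

\begin{proposition}\label{pr4}
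Let $R>1$. There is a family of two-group populations, indexed by $L$, that satisfy all our assumptions except the symmetry in {\rm(H2)}, with $\Tg\leq2$ and the following behaviour as $L\to\infty$: $\cR_0\to R$, $Z_0^*\to0$, and $\liminf Z^*_{0,D}\geq1-e^{1-R}$ for every $D$.
\end{proposition}

\begin{proof}
Take $m_1=I_1^0=1/L$, $I_2^0=0$, $C_{11}=C_{21}=R$, $C_{12}=1/L$ and $C_{22}=0$. Let $\tau_{11}$ be exponential of mean $L$, and the other generation times exponential of mean $1$. Then $\dot Z_1\leq\dot x_1\leq(R+1)/L$, so $\dot x_2\leq R(R+2)/L$. The proof of Theorem~\ref{th1}(i) does not use reciprocity, and gives $Z_1(\infty)\geq1-1/R$. Every one-shot policy therefore has $q_2(\infty)\geq R-1-R(R+2)D/L$, which proves the last claim.

Now leave group 1 free and lock down group 2 on $[0,t_0]$. The vector $w:=Z_\infty-Z(t_0)$ satisfies $w\leq\diag(S(t_0))(Kw+e)$, where $e:=CZ(t_0)-x(t_0)$. As $t_0\to\infty$, $e$ tends to $0$ and $S_1(t_0)$ tends to a limit at most $1-z(R)<1/R$. For large $L$, the limit of $\diag(S(t_0))K$ thus has spectral radius less than $1$. Hence $w\to0$ and $Z_0^*\leq1/L$.
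\end{proof}

\section{Proof of Theorems~\ref{th1} and~\ref{th2}}\label{se4}

Section~\ref{se41} proves Theorem~\ref{th1}(i). In Section~\ref{se42} we replace the target by the state that corresponds to lockdowns that are never lifted. Section~\ref{se43} bounds the effect of reopening by the exposure that units have not yet received when they reopen. The central step is Section~\ref{se44}, which bounds this late exposure independently of the network. Section~\ref{se45} refines it to obtain exponential rates.

The monotone and concave structure of the cumulative equations \eqref{KM} is classical \cite{Die,Thi}. So is the stability of the final state of an uncontrolled epidemic, see e.g.\ \cite{ABNPV}.

\subsection{Outcomes of temporary policies}\label{se41}

Let $u\in\cU_\alpha$ equal $\one$ after time $t_0$. Since $\dot x\geq0$, one has $\alpha CZ_\infty\leq q(\infty)\leq CZ_\infty$. Put $w:=Z_\infty-Z(t_0)\geq0$. From $x(t_0)\leq CZ(t_0)$ we get $q(\infty)-q(t_0)=x(\infty)-x(t_0)\geq Cw$, and so
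\[
w=S_\infty\big(e^{B(q(\infty)-q(t_0))}-\one\big)\geq\diag(S_\infty)Kw .
\]
Choose $j$ with $I_j^0>0$, and $i,\ell$ with $B_{i\ell}C_{\ell j}>0$. Then $x_\ell(\infty)-x_\ell(t_0)\geq C_{\ell j}I_j^0\,\PP(\tau_{\ell j}>t_0)>0$, so $w_i>0$. Multiplying the displayed inequality by a positive left Perron vector of $\diag(S_\infty)K$ gives $\rho(\diag(S_\infty)K)\leq1$. This proves Theorem~\ref{th1}(i).

\subsection{Reduction to permanent lockdowns}\label{se42}

From now on, fix a target $\hat q$ and a margin $\delta\geq0$ such that all the thresholds \eqref{rule} are positive. Let $(x,q,Z)$ be the solution under the threshold policy. Define
\[
Q_\ell(y):=\min\{y,\ (1-\alpha)\theta_\ell+\alpha y\},\qquad \Psi(z):=h\big(BQ(Cz)\big).
\]
Here $Q_\ell(y)$ is the dose that results from an exposure $y$ if unit $\ell$ never reopens. It is concave, nondecreasing, zero at $0$ and positive elsewhere. Reopening only adds to the dose, so
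\begin{equation}\label{super}
q_\ell(t)\geq Q_\ell(x_\ell(t)),\qquad t\geq0.
\end{equation}

\begin{lemma}\label{le1}
The map $\Psi$ has a fixed point $a$ with positive components such that
\[
\hat Z\leq a\leq Z_\infty,\qquad \|a-\hat Z\|\leq\cR_0\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{rule},
\begin{equation}\label{theta}
(1-\alpha)\theta+\alpha C\hat Z=\hat q+(1-\alpha)\delta\one .
\end{equation}
With \eqref{target}, this gives $Q(C\hat Z)\geq\hat q$, hence $\Psi(\hat Z)\geq\hat Z$. The iterates of $\Psi$ from $\hat Z$ increase to a fixed point $a$.

Any $z\geq0$ with $z\geq\Psi(z)$ has positive components. Indeed $z\geq I^0$, and $z_i>0$ whenever $z_j>0$ and $K_{ij}>0$. This applies to $a$, and by \eqref{super} to $Z_\infty$. Thus $\mu:=\min_iZ_{\infty,i}/a_i$ is positive. As $B$ and $C$ have no zero row, $BQ(Ca)$ is positive too. If $\mu<1$, the concavity of $Q$ and the strict concavity of $h$ give, in every component,
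\[
Z_\infty\geq\Psi(\mu a)\geq h\big(\mu BQ(Ca)\big)>\mu a .
\]
This contradicts the definition of $\mu$. Hence $Z_\infty\geq a$.

Put $v:=a-\hat Z\geq0$. By \eqref{theta}, $Q(Ca)-\hat q\leq(1-\alpha)\delta\one+\alpha Cv$. Therefore
\[
v/\hat S\leq-\ln(\one-v/\hat S)=B\big(Q(Ca)-\hat q\big)\leq(1-\alpha)\delta B\one+\alpha Kv.
\]
Take the scalar product with $v$, use \eqref{stab} and divide by $1-\alpha$. This yields $\|v\|^2\leq\mean{v^2/\hat S}\leq\delta(v,B\one)$. Finally $B\one$ equals $K\one$ under (H1) and $\one$ under (H2), so $\|B\one\|\leq\cR_0$.
\end{proof}

We attach to $a$ the positive vectors
\[
Y:=Ca,\qquad b:=Q(Y),\qquad \Lambda:=Bb,\qquad \sigma:=\one-a=S^0e^{-\Lambda},
\]
and the weights $\omega_\ell:=\nu_\ell$ under (H1), $\omega_\ell:=m_\ell a_\ell/b_\ell$ under (H2). In both cases,
\begin{equation}\label{omega}
\sum_im_i\sigma_iB_{i\ell}\leq\omega_\ell,\qquad \omega_\ell b_\ell\leq\nu_\ell .
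\end{equation}
Under (H1) this follows from $\sum_im_iB_{i\ell}=\nu_\ell$ and $b\leq Y\leq\one$. Under (H2) it follows from $\sigma b=S^0be^{-b}\leq S^0(\one-e^{-b})\leq a\leq\one$.

\subsection{Reduction to an estimate of the late exposure}\label{se43}

By Lemma~\ref{le1}, $x(\infty)\geq Y$. So $T_\ell$ is finite whenever $\theta_\ell<Y_\ell$. Define the \emph{late exposure}
\[
d_\ell:=\max\{Y_\ell-x_\ell(T_\ell+D),\,0\}\ \text{ if }\theta_\ell<Y_\ell,\qquad d_\ell:=0\ \text{ otherwise}.
\]

\begin{lemma}\label{le2}
The vector $w:=Z_\infty-a\geq0$ satisfies
\begin{equation}\label{point}
\frac w\sigma+\frac{w^2}{2\sigma^2}\leq Kw+(1-\alpha)Bd,
\end{equation}
and consequently $\|w\|^3\leq2(1-\alpha)\sum_\ell\omega_\ell d_\ell$.
\end{lemma}

\begin{proof}
One has $x(\infty)=Y+Cw$. If $\theta_\ell\geq Y_\ell$, then $b_\ell=Y_\ell$, while $q_\ell(\infty)\leq x_\ell(\infty)$. If $\theta_\ell<Y_\ell$, then
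\[
q_\ell(\infty)=x_\ell(\infty)-(1-\alpha)\big(x_\ell(T_\ell+D)-\theta_\ell\big),\qquad
b_\ell=Y_\ell-(1-\alpha)(Y_\ell-\theta_\ell).
\]
Hence $q(\infty)-b\leq Cw+(1-\alpha)d$. Since $B(q(\infty)-b)=-\ln(\one-w/\sigma)$, we obtain \eqref{point}.

As $\sigma\leq\hat S$, \eqref{stab} gives $(w,Kw)\leq\mean{w^2/\sigma}$. The scalar product of \eqref{point} with $w$ then yields
\[
\tfrac12\|w\|^3\leq\tfrac12\mean{w^3/\sigma^2}\leq(1-\alpha)(w,Bd).
\]
We conclude with $w\leq\sigma$ and \eqref{omega}.
\end{proof}

\subsection{A bound on the late exposure for every network}\label{se44}

Measure the progress of the epidemic in unit $\ell$ by
\[
f_\ell(t):=\min\{x_\ell(t)/Y_\ell,\,1\},\qquad \varphi_\ell(t):=Q_\ell(Y_\ell f_\ell(t))/b_\ell,
\]
both extended by $0$ for $t<0$. These functions are nondecreasing, and $f_\ell\leq\varphi_\ell\leq1$ by concavity of $Q_\ell$. Introduce the stochastic matrices and the weights
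\[
U_{\ell j}:=\frac{C_{\ell j}a_j}{Y_\ell},\qquad V_{j\ell}:=\frac{B_{j\ell}b_\ell}{\Lambda_j},\qquad P:=UV,\qquad \pi_\ell:=\omega_\ell b_\ell Y_\ell .
\]
Reciprocity makes $P$ reversible with respect to $\pi$. Indeed $\pi_\ell P_{\ell k}$ equals
\[
b_\ell b_k\sum_j\frac{m_ja_j}{\Lambda_j}B_{j\ell}B_{jk}\ \text{ under (H1)},\qquad
m_\ell C_{\ell k}a_\ell a_k\ \text{ under (H2)},
\]
and both expressions are symmetric in $\ell,k$. In particular $\pi P=\pi$.

The next lemma rests on a balance. On average, $\varphi$ cannot lead $f$ by more than a generation time, because doses produce the exposures of the next generation. But $\varphi_\ell$ does lead $f_\ell$ as long as unit $\ell$ is locked down and still awaits part of its exposure. The computation is in the spirit of the bulk burning rate identity for reaction--diffusion fronts \cite{CKOR}.

\begin{lemma}\label{le3}
One has $\displaystyle(1-\alpha)\sum_\ell\omega_\ell\theta_\ell d_\ell\leq\frac{\cR_0\Tg}{D}$.
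\end{lemma}

\begin{proof}
By \eqref{super}, $q_\ell\geq b_\ell\varphi_\ell$. Since $h_j$ is concave with $h_j(0)\geq0$ and $h_j(\Lambda_j)=a_j$,
\begin{equation}\label{Zlow}
Z_j(t)\geq h_j\big(\Lambda_j(V\varphi(t))_j\big)\geq a_j(V\varphi(t))_j,\qquad t\geq0.
\end{equation}
Insert this in \eqref{KM} and divide by $Y_\ell$. The resulting lower bound is at most $1$, so
\begin{equation}\label{flow}
f_\ell(t)\geq\sum_jU_{\ell j}\,\EE\,(V\varphi(t-\tau_{\ell j}))_j .
\end{equation}
Any $\psi:\RR\to[0,1]$ that vanishes on $(-\infty,0)$ satisfies $\int_0^L\psi(t-s)\,dt\geq\int_0^L\psi(t)\,dt-s$ for $s,L\geq0$. Multiply \eqref{flow} by $\pi_\ell$, sum over $\ell$, integrate on $[0,L]$ and use $\pi P=\pi$. Letting $L\to\infty$ gives
\begin{equation}\label{balance}
\sum_\ell\pi_\ell\int_0^\infty(\varphi_\ell-f_\ell)\,dt\leq\sum_{\ell,j}\pi_\ell U_{\ell j}\,\EE\tau_{\ell j}\leq\cR_0\Tg .
\end{equation}
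The last step uses $\pi_\ell U_{\ell j}=\omega_\ell b_\ell C_{\ell j}a_j\leq\nu_\ell C_{\ell j}$, which follows from \eqref{omega}.

Suppose $d_\ell>0$ and $t\in[T_\ell,T_\ell+D]$. Then $\theta_\ell\leq x_\ell(t)\leq Y_\ell-d_\ell$, and $Q_\ell$ is affine on $[\theta_\ell,\infty)$. Therefore
\[
\pi_\ell(\varphi_\ell-f_\ell)=\omega_\ell\big(Y_\ell Q_\ell(x_\ell)-x_\ell Q_\ell(Y_\ell)\big)
=(1-\alpha)\omega_\ell\theta_\ell(Y_\ell-x_\ell)\geq(1-\alpha)\omega_\ell\theta_\ell d_\ell .
\]
Restricting each integral in \eqref{balance} to this interval proves the lemma.
\end{proof}

The balance \eqref{balance} uses only the lower bound \eqref{super}. This is why infections exported by units that have already reopened do not affect it.

\begin{proof}[End of the proof of Theorem~\ref{th1}]
Since $\theta_\ell\geq\delta$, Lemmas~\ref{le1}, \ref{le2} and~\ref{le3} give $Z_\infty\geq\hat Z$ and
\[
\|Z_\infty-\hat Z\|\leq\cR_0\delta+\left(\frac{2\cR_0\Tg}{\delta D}\right)^{1/3}.
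\]
For $\delta=\eps_D/\cR_0$ both terms equal $\eps_D$, which is (ii). By (i), the compact set $\cQ_\alpha$ is nonempty. By (i) and (ii),
\[
\min_{\cQ_\alpha}\mean{\hat Z}\leq Z_\alpha^*\leq Z^*_{\alpha,D}\leq\min_{\cQ_\alpha}\mean{\hat Z}+2\eps_D .
\]
Letting $D\to\infty$ shows that the first inequality is an equality, which gives (iii).
\end{proof}

\subsection{Exponential rates}\label{se45}

For $\kappa>1$, let $\Gamma(y):=\kappa y/(1+(\kappa-1)y)$. This increasing concave map of $[0,1]$ multiplies the odds $y/(1-y)$ by $\kappa$.

\begin{lemma}\label{le4}
Let $\tau$ and $\lambda$ satisfy \eqref{lambda}, and assume that
\begin{equation}\label{gain}
f(t)\geq\EE\,P\,\Gamma(f(t-\tau))\qquad\text{for all } t\in\RR .
\end{equation}
Then, for some $A_0$ depending only on $\kappa$, $\lambda$ and the law of $\tau$,
\[
\sum_\ell\pi_\ell\frac{\theta_\ell d_\ell}{Y_\ell^2}\leq A_0\,e^{-\lambda D}\sum_\ell\pi_\ell .
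\]
\end{lemma}

We first derive its two consequences.

\begin{proof}[Proof of Theorem~\ref{th2}]
For $y\in(0,1)$, one has $h_j(\Lambda_jy)/a_j\geq(1-e^{-\Lambda_jy})/(1-e^{-\Lambda_j})$. The odds of the latter number, divided by those of $y$, equal
\[
\frac{e^{\Lambda_jy}-1}{\Lambda_jy}\cdot\frac{\Lambda_j(1-y)}{1-e^{-\Lambda_j(1-y)}}
\geq\Big(1+\frac{\Lambda_jy}2\Big)\Big(1+\frac{\Lambda_j(1-y)}2\Big)\geq\kappa,
\]
because $a\geq\hat Z$ gives $\Lambda_j\geq\Lambda_*$. So \eqref{Zlow} improves to $Z_j\geq a_j\Gamma((Vf)_j)\geq a_j(V\Gamma(f))_j$. As $f$ is nondecreasing and $\tau$ dominates each $\tau_{\ell j}$, \eqref{gain} follows.

If $d_\ell>0$, then $b_\ell\geq\theta_\ell\geq\delta$ and $Y_\ell\leq R$, so $\pi_\ell\theta_\ell/Y_\ell^2\geq\omega_\ell\delta^2/R$. Also $\sum_\ell\pi_\ell\leq\sum_\ell\nu_\ell Y_\ell\leq\cR_0\leq R$. Lemmas~\ref{le1}, \ref{le2} and~\ref{le4} give
\[
\|Z_\infty-\hat Z\|\leq R\delta+\big(2A_0R^2\delta^{-2}e^{-\lambda D}\big)^{1/3}.
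\]
It remains to take $\delta=e^{-\lambda D/5}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr1}]
The policy is the threshold policy for $\hat q_i=\theta_i=\ln(\cR_0S_i^0)$ and $\delta=0$. By Lemma~\ref{le1}, $a_i=1-1/\cR_0$ and $Y_i=\cR_0-1$, so $\pi$ is proportional to $m$. Take $\kappa=\cR_0$. Then
\[
Z_i\geq\min\{a_i,\,1-e^{-Y_if_i}\}\geq\frac{Y_if_i}{1+Y_if_i}=a_i\Gamma(f_i),
\]
so \eqref{gain} holds with $\tau$ exponential of rate $\gamma$. Condition \eqref{lambda} reads $\gamma+\lambda<\cR_0(\gamma-\lambda)$. Lemma~\ref{le4} gives $\mean d\leq A_0(\cR_0-1)^2e^{-\lambda D}/\ln(\cR_0s_0)$. Finally, averaging \eqref{point} with $\sigma_i=1/\cR_0$ and $\mean{Kw}=\cR_0\mean w$ gives $\cR_0^2\|w\|^2\leq2\mean d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le4}]
Normalize $\pi$ to have sum $1$, write $(\cdot,\cdot)_\pi$ for the associated scalar product, and put $F:=\Gamma(f)$.

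\paragraph{Step 1: a two-time functional.}
The argument for \eqref{balance}, applied to \eqref{gain}, shows that each $F_\ell-f_\ell$ is integrable. Now $F_\ell-f_\ell\geq(1-1/\kappa)f_\ell(1-f_\ell)$ and $f_\ell(t)\to1$. So $1-f_\ell$ and $1-F_\ell$ are integrable on $[0,\infty)$, and
\[
J(L):=\int_\RR\big(F(s),P(\one-F(s+L))\big)_\pi\,ds
\]
is finite for all $L\in\RR$. The function $J$ is nonincreasing and $1$-Lipschitz, because each $F_\ell$ is nondecreasing with values in $[0,1]$.

\paragraph{Step 2: a renewal inequality.}
By \eqref{gain}, for all $L\in\RR$,
\begin{equation}\label{up}
\int_\RR\big(F(s),\one-f(s+L)\big)_\pi\,ds\leq\EE J(L-\tau).
\end{equation}
By \eqref{gain} and the reversibility of $P$,
\[
\int_\RR\big(f(s),\one-F(s+L)\big)_\pi\,ds\geq\EE J(L+\tau).
\]
For $s\leq t$, the formula for $\Gamma$ and the inequality $f_\ell(s)\leq f_\ell(t)$ give
\[
F_\ell(s)(1-f_\ell(t))\geq\kappa f_\ell(s)(1-F_\ell(t)).
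\]
Hence $\kappa\,\EE J(L+\tau)\leq\EE J(L-\tau)$ for $L\geq0$. At $L=0$, the Lipschitz bound turns this into $J(0)\leq J_0:=\frac{\kappa+1}{\kappa-1}\EE\tau$. Therefore, for all $L\in\RR$,
\begin{equation}\label{renew}
\kappa\,\EE J(L+\tau)\leq\EE J(L-\tau)+\kappa(J_0+|L|)\,1_{\{L<0\}} .
\end{equation}

\paragraph{Step 3: exponential decay.}
For $N>0$ let $e_N(L):=e^{\lambda(N-|L-N|)}$. Then $\int e_NJ$ is finite, and $\ln e_N$ is $\lambda$-Lipschitz. Integrating \eqref{renew} against $e_N$ gives
\[
\big(\kappa\,\EE e^{-\lambda\tau}-\EE e^{\lambda\tau}\big)\int_\RR e_NJ\,dL\leq\kappa\Big(\frac{J_0}\lambda+\frac1{\lambda^2}\Big).
\]
By \eqref{lambda} and monotone convergence, $\int_\RR e^{\lambda L}J(L)\,dL\leq A_1$, with $A_1$ depending only on $\kappa$, $\lambda$ and the law of $\tau$. Since $J$ is nonincreasing, $J(L)\leq\lambda A_1e^{-\lambda L}$ for all $L\in\RR$.

Apply \eqref{up} with $L=D-1/\lambda$. If $d_\ell>0$ and $s\in[T_\ell,T_\ell+1/\lambda]$, then $F_\ell(s)\geq\theta_\ell/Y_\ell$ and $1-f_\ell(s+L)\geq d_\ell/Y_\ell$. This gives the result, with $A_0=e\lambda^2A_1\EE e^{\lambda\tau}$.
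\end{proof}

\section{Conclusion}\label{se5}

For a deterministic epidemic with reciprocal contacts, and for distancing applied to places or to the exposure of groups, we have determined which final states temporary policies can approach. Each of them is approached with at most one lockdown per unit. The duration needed for a given accuracy depends only on $\cR_0$ and on the mean generation time, although the epidemic itself may last arbitrarily long.

The reason is that reciprocity synchronizes neighbours. A community suffers from reopening only if its contacts become infected much later than it did. But it has itself exposed these contacts, and so started their outbreaks. The margin $\delta$ ensures that even a unit that the target would shield completely passes on enough infection for this to happen.

Several questions remain. The bound of Theorem~\ref{th1} is informative only when $D$ spans many generations, and the best exponent lies between $1/4$ and $1/2$. The errors are averaged over the population, so a small group may be far from its target. We have not treated contacts that escape all control, nor contact rates scaled by a product $u_iu_j$. Hospital capacity, loss of immunity and stochastic extinction are also absent from the model.

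\appendix
\section{Implementation issues}\label{app}

The policy of Theorem~\ref{th1} is built in three steps.
\begin{enumerate}
\item Choose a target. One may minimize $\mean{h(B\hat q)}$ under the constraints \eqref{target}, take a target from the proof of Theorem~\ref{th3}, or take the final dose of any temporary policy that one wishes to imitate.
\item Compute the thresholds \eqref{rule}, with $\delta=\eps_D/\cR_0$.
\item In each unit, start a lockdown of duration $D$ when $x_\ell$ reaches $\theta_\ell$.
\end{enumerate}
The minimization in the first step is finite-dimensional but need not be convex, and we make no claim about its complexity. None of the steps requires a forecast of the date at which the epidemic reaches a unit.

\end{document}
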